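\documentclass[a4paper]{amsart}
\usepackage{amssymb}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bvc}[1]{\mathbf{#1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\blam}{\boldsymbol{\lambda}}

\begin{document}
\title[A short proof for the rank histogram test]{A short proof of the
validity of the rank histogram test under serial dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The reliability of an ensemble forecasting system is commonly judged by the
flatness of its rank histogram. At lead times beyond one time step the ranks
may be dependent, and Br\"{o}cker showed that a modified goodness--of--fit
statistic is nevertheless asymptotically $\chi^2$ distributed, provided the
ranks are stationary and ergodic. The main step is a Central Limit Theorem,
which is quoted in that work and is usually obtained through martingale
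approximation. In this paper, the result is proved directly. The covariance
estimator of the test is placed in the exponent of the characteristic function,
where it cancels the effect of the serial dependence term by term. One Taylor
expansion and one telescoping sum then suffice. No approximating martingale and
no other Central Limit Theorem are used.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec:introduction}
An ensemble forecast describes an uncertain future quantity, the verification,
by a collection of possible values. The forecasting system is called
\emph{reliable} if, given what was known when the forecast was made, the
verification behaves like one more independent member of the ensemble. The rank
of the verification within the ensemble is then uniformly distributed, which
explains the widespread use of rank histograms in forecast evaluation
\citep[see e.g.][]{anderson96,hamill01}. Departures from a flat histogram can be
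measured with Pearson's goodness--of--fit statistic, or with components of it
that respond to particular shapes \citep{jolliffe08}.

The classical theory of these statistics is for independent ranks. If forecasts
are issued $L > 1$ steps ahead though, neighbouring forecasts cover overlapping
periods, and their ranks can be strongly dependent. \citet{broecker18} observed
that reliability still makes each rank independent of all those known at forecast
time. He normalised the histogram with a covariance estimator involving only
lags below $L$ (an estimator of the type used by \citet{hansen80}), and showed
that the resulting statistic has a $\chi^2$~limit if the ranks are stationary
and ergodic. This is the theorem we are going to prove.

Its substance is the asymptotic normality of the histogram, for which
\citet{broecker18} refers to Theorem~4.18 of \citet{vaart10}. This step is not a
formality. Ergodicity and vanishing correlations alone do not imply a Central
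Limit Theorem \citep{bradley89}. Nor can the theory of $m$--dependent variables
be applied as it stands, since reliability makes a single rank, rather than the
entire future, independent of the distant past. The simplest complete argument
we know of follows \citet{gordin69}. One builds martingale differences from
conditional expectations of future terms, shows that the remainder is
negligible, proves a law of large numbers for the conditional variances of the
new differences, and identifies the limit with the required covariance. The
proof is then finished by the martingale Central Limit Theorem, which needs a
proof of its own. \citet{dempsey25} carry out this programme for general ``lag
martingale differences'', in the work closest to our setting; see also
\citet{janson21} for $m$--dependent variables.

In the present paper, all these steps are replaced by one calculation, which is
about as long as the proof of the martingale theorem alone for bounded
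increments. It starts from a classical device for martingales, namely to
multiply the complex exponential of the sum by the exponential of a random
variance term and to telescope
\citep[see][]{brown71,billingsley95,ouchti04}. The use of observed products in
place of conditional variances is in the spirit of \citet{mcleish74}, and
expanding around an earlier time is familiar from Lindeberg's method for
dependent variables \citep{dedecker00}. What we add is the observation that the
device works on the ranks themselves, for any lead time, if the variance term is
\emph{the estimator that the test uses anyway}. The lagged products in the
estimator cancel precisely those terms of the expansion about which reliability
says nothing. As a result, the consistency of the estimator is the only law of
large numbers required.

\section{The test statistic revisited}
\label{sec:statistic}
This section sets up the statistic, largely in the notation of
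\citet{broecker18}. We fix integers $K \geq 2$ and $L \geq 1$, the latter being
the lead time. At each time $n = 1, 2, \ldots$ there is a real verification
$Y(n)$ and an ensemble $X_1(n), \ldots, X_{K-1}(n)$. The rank
$R(n) \in \{1, \ldots, K\}$ is one plus the number of ensemble members not
exceeding $Y(n)$. If $N_j$ of the first $N$ ranks are equal to $j$, the
standardised height of the $j$'th bar is $c_j = (N_j - N/K)/\sqrt{N/K}$.

A \emph{contrast} is a vector in $\R^K$ whose components sum to zero. We choose
any orthonormal contrasts $\bvc{w}^{(1)}, \ldots, \bvc{w}^{(\kappa)}$, with
$1 \leq \kappa \leq K-1$, and summarise the histogram by the vector
$\bvc{d} \in \R^{\kappa}$ with components $d_k = \sum_j w^{(k)}_j c_j$.
Equivalently,
\[
\bvc{d} = \frac{1}{\sqrt{N}} \sum_{n=1}^{N} \bvc{Z}(n),
\qquad \text{where} \quad Z_k(n) := \sqrt{K}\, w^{(k)}_{R(n)}.
\]
The vector $\bvc{Z}(n)$ is a function of $R(n)$, and $\|\bvc{Z}(n)\|^2 \leq K$ by
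Bessel's inequality. If $R(n)$ is uniformly distributed, the defining properties
of orthonormal contrasts read
\begin{equation}\label{equ:moments}
\E\, \bvc{Z}(n) = 0, \qquad \E\bigl(\bvc{Z}(n) \bvc{Z}(n)^T\bigr) = I,
\end{equation}
with $I$ the unit matrix. The covariance of $\bvc{d}$ is estimated by
\begin{equation}\label{equ:estimator}
\Upsilon_N := I + \frac{1}{N} \sum_{l=1}^{L-1} \sum_{n=1}^{N-l}
\bigl( \bvc{Z}(n) \bvc{Z}(n+l)^T + \bvc{Z}(n+l) \bvc{Z}(n)^T \bigr),
\end{equation}
where empty sums are zero. The test statistic is
$t_N := \bvc{d}^T \Upsilon_N^{-1} \bvc{d}$, and we put $t_N := 0$ if $\Upsilon_N$
is singular. In \citet{broecker18}, the inner sum of
Equation~\eqref{equ:estimator} runs up to $N$. This changes the matrix by at most
$KL(L-1)/N$ in operator norm, and our conclusions will cover both versions.

\section{Validity of the test under serial dependence}
\label{sec:validity}
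We first state the result and reduce it to two limit statements; the estimate
behind the harder of these takes up the rest of the section.

Let $\cF_n$ be the $\sigma$--algebra of information available at time $n$, which
includes the verifications and ensembles with time index up to $n$. Reliability
means that $Y(n), X_1(n), \ldots, X_{K-1}(n)$ are independent and identically
distributed given $\cF_{n-L}$. As usual, ties are assumed to have probability
zero. By symmetry, $Y(n)$ is then equally likely to take each of the $K$
positions, that is, $\P(R(n) = j \mid \cF_{n-L}) = 1/K$. Since
$R(1), \ldots, R(n-L)$ are $\cF_{n-L}$--measurable, we obtain for every
$n \geq 1$ that
\begin{equation}\label{equ:key}
\text{$R(n)$ is uniform and independent of $(R(1), \ldots, R(n-L))$,}
\end{equation}
the list being empty for $n \leq L$. Nothing else about the forecasting system
will be used.

\medskip
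\noindent\textbf{Theorem} \citep{broecker18}\textbf{.}
{\itshape Suppose the ranks satisfy~\eqref{equ:key} and form a stationary and
ergodic sequence. Put $\gamma(l) := \E(\bvc{Z}(1) \bvc{Z}(1+l)^T)$ and
\[
\Upsilon := I + \sum_{l=1}^{L-1} \bigl(\gamma(l) + \gamma(l)^T\bigr).
\]
Then the following hold as $N \to \infty$, for either version of $\Upsilon_N$.
\begin{enumerate}
\item[(a)] $\Upsilon_N \to \Upsilon$ almost surely, and
$\E(\bvc{d}\bvc{d}^T) \to \Upsilon$.
\item[(b)] $\bvc{d}$ converges in distribution to the (possibly degenerate)
normal law with mean zero and covariance matrix $\Upsilon$.
\item[(c)] If $\Upsilon$ is invertible, then $\bvc{d}^T \Upsilon^{-1} \bvc{d}$
and $t_N$ converge in distribution to the $\chi^2$~law with $\kappa$ degrees of
freedom.
\end{enumerate}}
\medskip

The invertibility of $\Upsilon$ is presupposed by the definition of the statistic
in \citet{broecker18}. Example~2 below shows that it cannot be omitted.

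Let us take (a) and~(b) for granted for a moment and deduce~(c). By Slutsky's
lemma, the pair $(\bvc{d}, \Upsilon_N)$ converges in distribution to
$(\Upsilon^{1/2} \bvc{g}, \Upsilon)$, where $\bvc{g}$ is standard normal in
$\R^{\kappa}$. The map $(\bvc{u}, A) \mapsto \bvc{u}^T A^{-1} \bvc{u}$ is
continuous wherever $A$ is invertible. By the continuous mapping theorem, both
statistics in~(c) therefore converge in distribution to $\|\bvc{g}\|^2$, as
claimed. (For these two standard facts see
\citealp[Theorems~2.7 and~2.3]{vaart98}.)

Part~(a) is an immediate application of the ergodic theorem, written out in
Appendix~\ref{apx:covariance}. The heart of the matter is the following estimate,
which requires property~\eqref{equ:key} only: for every $\blam \in \R^{\kappa}$,
\begin{equation}\label{equ:main}
\E \exp\Bigl( i \blam^T \bvc{d} + \tfrac{1}{2} \blam^T \Upsilon_N \blam \Bigr)
= 1 + O(N^{-1/2}),
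\end{equation}
with $\Upsilon_N$ as in Equation~\eqref{equ:estimator}. Replacing $\Upsilon_N$ by
its limit turns this into the convergence of characteristic functions asserted
in~(b); see Appendix~\ref{apx:clt}.

To prove Equation~\eqref{equ:main}, fix $\blam$ and $N$, and write $h := N^{-1/2}$.
Below, $O(h^p)$ stands for a possibly random quantity of modulus at most $C h^p$,
where $C$ is nonrandom and depends only on $K$, $L$ and $\blam$. For
$1 \leq n \leq N$ define
\[
x_n := \blam^T \bvc{Z}(n), \qquad
y_n := \sum_{l=1}^{L-1} x_{n-l}, \qquad
a_n := i h x_n + h^2 \bigl( \tfrac{1}{2} \|\blam\|^2 + x_n y_n \bigr),
\]
with $x_n := a_n := 0$ for $n \leq 0$, and let
\[
M_n := \exp\Bigl( \sum_{m \leq n} a_m \Bigr) \qquad \text{for } n \leq N.
\]
Thus $M_n = 1$ for $n \leq 0$, while $M_N$ is exactly the exponential in
Equation~\eqref{equ:main}. The $x_n$ and $y_n$ are $O(1)$. So is $M_n$, because
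its exponent consists of at most $N = h^{-2}$ terms with real part $O(h^2)$.

We now expand the increment $M_n - M_{n-1} = M_{n-1}(e^{a_n} - 1)$, for
$1 \leq n \leq N$, around the forecast time $n - L$. Since
$a_m = i h x_m + O(h^2)$, Taylor's formula gives
\begin{align*}
M_{n-1} & = M_{n-L} \exp\Bigl( \sum_{l=1}^{L-1} a_{n-l} \Bigr)
 = M_{n-L} \bigl( 1 + i h y_n + O(h^2) \bigr), \\
e^{a_n} - 1 & = i h x_n + h^2 x_n y_n
 + \tfrac{1}{2} h^2 \bigl( \|\blam\|^2 - x_n^2 \bigr) + O(h^3).
\end{align*}
When these lines are multiplied, the cross term
$(i h y_n)(i h x_n) = -h^2 x_n y_n$ cancels the term $h^2 x_n y_n$ supplied by the
estimator. What remains is
\begin{equation}\label{equ:increment}
M_n - M_{n-1} = M_{n-L}
\Bigl[ i h x_n + \tfrac{1}{2} h^2 \bigl( \|\blam\|^2 - x_n^2 \bigr) \Bigr]
+ O(h^3).
\end{equation}
The factor $M_{n-L}$ is a function of $R(1), \ldots, R(n-L)$. The square bracket
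is a function of $R(n)$, and it has mean zero by Equation~\eqref{equ:moments}.
By property~\eqref{equ:key} the two are independent, so
$\E M_n - \E M_{n-1} = O(h^3)$. Summing over $n = 1, \ldots, N$ yields
$\E M_N - 1 = N \cdot O(h^3) = O(h)$, which is Equation~\eqref{equ:main}.

\section{Examples}
\label{sec:examples}
Two examples will put the theorem into context. The first recovers the classical
test, and the second explains the hypothesis in part~(c).

\medskip
\paragraph{\bfseries Example~1: Unit lead time}
For $L = 1$, property~\eqref{equ:key} says that the ranks are independent and
uniform, so stationarity and ergodicity come for free. We have $y_n = 0$ and
$\Upsilon_N = \Upsilon = I$. If $\kappa = K-1$, the chosen contrasts form an
orthonormal basis of the space of all contrasts, which contains
$(c_1, \ldots, c_K)$. Hence $t_N = \|\bvc{d}\|^2 = \sum_j c_j^2$, and part~(c) is
Pearson's theorem. The only additional work for larger lead times is to carry the
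term $x_n y_n$ through two lines of the expansion.

\medskip
\paragraph{\bfseries Example~2: A singular covariance matrix}
Let $K = 4$ and $L = 2$, let $\varepsilon(0), \varepsilon(1), \ldots$ be
independent and uniform on $\{0, 1\}$, and put
\[
R(n) := 1 + 2 \varepsilon(n-1) + \varepsilon(n).
\]
This sequence satisfies~\eqref{equ:key}. Being a moving function of independent
and identically distributed variables, it is stationary and ergodic. It is also
the rank sequence of a reliable system. Indeed, at each time $n$ draw four fresh
independent uniform variables from $[0,1]$, let $Y(n)$ be the $R(n)$'th smallest,
and take the other three in random order as the ensemble. The order statistics
have been arranged by an independent uniform permutation, so verification and
ensemble members are again independent and uniform. They are jointly independent
of the $\sigma$--algebra $\cF_{n-2}$ generated by the verifications and ensembles
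up to time $n-2$.

For the single contrast $\bvc{w} = (0, 1, -1, 0)/\sqrt{2}$ we find
$Z(n) = \sqrt{2}\,(\varepsilon(n) - \varepsilon(n-1))$, whence
\[
d = \sqrt{2/N}\, \bigl(\varepsilon(N) - \varepsilon(0)\bigr).
\]
Therefore $\Upsilon = 0$. Moreover, $t_N$ vanishes with probability at least $1/2$
for every $N$ and cannot have a $\chi^2$~limit. It is stated in
\citet{broecker18} that the nullspace of the covariance matrix of
$(c_1, \ldots, c_K)$ is spanned by the constant vector, whatever the dependence
between the ranks. The argument given there shows that the nullspace contains
this vector; as we see here, the nullspace of the limiting matrix can be larger.

\section{Conclusions and outlook}
\label{sec:conclusions}
We have proved the asymptotic validity of the modified goodness--of--fit test for
all lead times, ensemble sizes and sets of orthonormal contrasts, under the
hypotheses of the original result. The dependence between ranks less than $L$
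steps apart never had to be analysed. To second order, it enters the increments
of the complex exponential through the single product $x_n y_n$, and the
covariance estimator removes this product before any expectation is taken. Beyond
that calculation, the proof relies on the ergodic theorem for the estimator and
on elementary facts about convergence in distribution.

\medskip
\paragraph{\bfseries Outlook}
Stationarity and ergodicity were needed only to make $\Upsilon_N$ converge.
Parts~(b) and~(c) therefore hold, with the same proof, whenever the ranks
satisfy~\eqref{equ:key} and $\Upsilon_N$ converges in probability to some
nonrandom matrix $\Upsilon$. This may be useful for forecast archives with a
seasonal cycle. Unbounded summands, growing lead times and random limiting
covariances are treated by \citet{dempsey25} with martingale methods, and it
would be interesting to see how much of that theory the present calculation can
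reach.

\appendix
\section{Convergence of the covariance estimator}
\label{apx:covariance}
Here we prove part~(a). Birkhoff's ergodic theorem
\citep[Sections~24 and~36]{billingsley95} states that, for a stationary and
ergodic sequence and a bounded function $f$, the time averages of
$f(R(n), \ldots, R(n+l))$ converge almost surely to $\E f(R(1), \ldots, R(1+l))$.
Applying this to the entries of $\bvc{Z}(n) \bvc{Z}(n+l)^T$ for
$l = 1, \ldots, L-1$ gives $\Upsilon_N \to \Upsilon$ almost surely, for either
version of the estimator.

Next, consider
$\bvc{d} \bvc{d}^T = N^{-1} \sum_{m, n = 1}^{N} \bvc{Z}(m) \bvc{Z}(n)^T$. By
\eqref{equ:moments} and~\eqref{equ:key}, the summands with $m = n$ have mean $I$
and those with $|m - n| \geq L$ have mean zero. The others are the terms of the
double sum in Equation~\eqref{equ:estimator}. Hence
$\E(\bvc{d} \bvc{d}^T) = \E \Upsilon_N$. As the norm of $\Upsilon_N$ is at most
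$1 + 2K(L-1)$, this tends to $\Upsilon$ by bounded convergence. In particular,
$\Upsilon$ is positive semidefinite.

\section{Asymptotic normality}
\label{apx:clt}
It remains to derive part~(b) from Equation~\eqref{equ:main}. Fix
$\blam \in \R^{\kappa}$, and put
$q_N := \exp(\frac{1}{2} \blam^T \Upsilon_N \blam)$ and
$q := \exp(\frac{1}{2} \blam^T \Upsilon \blam)$. Then
\[
\bigl| q\, \E e^{i \blam^T \bvc{d}} - 1 \bigr|
\leq \E |q - q_N| + \bigl| \E \bigl( q_N e^{i \blam^T \bvc{d}} \bigr) - 1 \bigr|.
\]
The first term on the right tends to zero by part~(a) and bounded convergence,
and the second by Equation~\eqref{equ:main}. Thus
$\E e^{i \blam^T \bvc{d}} \to \exp(-\frac{1}{2} \blam^T \Upsilon \blam)$ for every
$\blam$. By L\'{e}vy's continuity theorem \citep[Theorem~2.13]{vaart98}, pointwise
convergence of characteristic functions to that of a given law implies
convergence in distribution to that law. This proves~(b) and completes the proof
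of the theorem.

\end{document}
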